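# The Price of Continuous Neurons in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spiking neural network that encodes information in firing times, inhibition can make a firing time jump. Singh, Fono and Kutyniok gave a condition on the weights that excludes jumps, and showed that a network can violate it and still have a continuous output. We ask whether anything is lost by excluding jumps when the target map is continuous. For the Spike Response Model with linear response, we prove that jumps can always be removed, but only at exponential cost in the worst case. For an explicit continuous map of $n+3$ spike times, the least number of synapses in a network where at most $r<n$ neurons create jumps is $\Theta((r+1)2^{n/(r+1)})$. The lower bound holds for any depth, for arbitrary real parameters, and for approximations. The weight condition is more restrictive still. It rules out the maximum of two spike times, and even among networks without jumps, one neuron violating it can reduce the size from $2^{\Omega(d^{1/4})}$ to a polynomial in the input dimension $d$.

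**Keywords:** Expressivity, Spiking Neural Networks, Temporal Coding, Continuity, Size Lower Bounds

## 1 Introduction

Spiking neural networks compute with events in time. Under time-to-first-spike coding, each neuron integrates incoming spikes and reports the first moment at which its potential reaches a threshold. This moment need not depend continuously on the input. If an inhibitory spike stops the potential just below the threshold, a tiny change in timing can postpone the output for a long time. Artificial neural networks (ANNs) with ReLU activation have no such mechanism.

Maass (1996, 1997) showed how spiking neurons carry out comparisons and weighted sums in temporal coding. Singh, Fono and Kutyniok (2023) studied networks with a linear response function, called LSNNs. They proved that LSNNs generate piecewise linear (PWL) maps and emulate ReLU-ANNs on bounded domains; see Stanojevic et al. (2023) for a related conversion. They also proved that the map is continuous (CPWL) if, at every neuron, each excitatory weight exceeds the total inhibitory weight. An example of theirs shows that this condition is not necessary.

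Much of the later theory avoids jumps by design. Neuman, Dold and Petersen (2024) use positive weights to obtain Lipschitz estimates and generalization bounds. Singh, Montúfar and Kutyniok (2026) count causal regions for positive weights and leave the discontinuous regime open. It is tempting to think that jumps matter only for discontinuous targets. This leads to our question:

> *If an LSNN has a continuous firing map, can the same map be computed by continuous neurons, and at what cost?*

To our knowledge, this question has not been studied.

**Contributions** Continuity of a neuron can mean that it satisfies the weight condition above, or only that its firing time is continuous in the input of the network. We answer the question for both meanings.

- **What continuous neurons can express:**
  - Every continuous firing map can be computed, with arbitrarily small additional latency, by a network in which no firing time jumps.
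  - The weight condition can be imposed as well if the input spikes lie in a time window of bounded length. Without such a bound, it cannot.
- **What continuous neurons cost:**
  - For an explicit continuous map, we determine the trade-off between size and the number of neurons that create jumps, up to a constant factor. The size ranges from linear to exponential in the input dimension.
  - We prove a second gap, from polynomial size to $2^{\Omega(d^{1/4})}$, between networks without jumps and networks satisfying the weight condition.

**Broader impact** Continuous spike times are attractive for gradient-based training. Our results show that enforcing them at every neuron can be expensive when a network must respond promptly after silences of unknown length.

**Outline** Section 2 describes the model. Section 3 states the results and sketches the arguments, and Section 4 discusses them. Complete proofs are in Appendix A.

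## 2 Spiking neural networks

### 2.1 LSNNs and their firing maps

We use the model of Singh et al. (2023), including their assumptions of an unbounded linear response and a positive total weight. Write $\sigma(u)=\max(0,u)$.

**Definition 1.** An *LSNN* $\Phi$ is a finite directed acyclic graph whose $d$ sources are the input neurons. One other neuron is the output. Each synapse $(u,v)$ has a weight $w_{uv}\ne0$ and a delay $d_{uv}\ge0$. Each non-input neuron $v$ has a threshold $\theta_v>0$ and satisfies $\sum_u w_{uv}>0$. Given input firing times $x\in\mathbb R^d$, its potential and firing time are
$$P_v(t)=\sum_u w_{uv}\,\sigma(t-t_u-d_{uv}),\qquad t_v=\min\{t:P_v(t)=\theta_v\}.$$
The *firing map* $t_\Phi:\mathbb R^d\to\mathbb R$ gives the firing time of the output. We write $N(\Phi)$ and $E(\Phi)$ for the numbers of neurons and synapses. A synapse is *excitatory* if its weight is positive, and *inhibitory* otherwise.

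Every $t_v$ is PWL as a function of $x$ (Singh et al., 2023, Section 3.1). That is, finitely many sets cover $\mathbb R^d$, each defined by strict and weak linear inequalities, and $t_v$ is affine on each of them.

**Remark 2.** A *relay* is a neuron with one incoming synapse, of weight $1$ and delay $0$. It postpones a spike by its threshold. To arrange an LSNN in layers, add a small $\eta>0$ to all delays and bridge skipped layers by relays of threshold $\eta$. This shifts layer $\ell$ by $\ell\eta$ and multiplies the size by at most the depth. Up to this factor, our upper bounds therefore also hold for layered networks.

**Definition 3.** An LSNN $\Phi$ *computes* $f:\mathbb R^d\to\mathbb R$ if $t_\Phi=f+\lambda$ on $\mathbb R^d$ for a constant $\lambda$, the *latency*. A map $f$ is *causal* if, for all $x\in\mathbb R^d$ and $t\in\mathbb R$,
$$f(x+t\mathbf 1)=f(x)+t,\qquad \min(f(x),t)=\min(f(x\wedge t),t),\tag{1}$$
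where $x\wedge t=(\min(x_j,t))_j$.

The latency plays the role of the difference between the output and input reference times. Every firing time $t_v$ is causal. This follows by induction, since $P_v$ on $(-\infty,t]$ depends on $t_u$ only through $\min(t_u,t)$.

### 2.2 Continuity of neurons

**Definition 4.** A non-input neuron $v$ is

- *weakly inhibited* if every positive weight $w_{uv}$ exceeds $\sum_{z:\,w_{zv}<0}|w_{zv}|$;
- *continuous* if $t_v$ is a continuous function of the network input on $\mathbb R^d$;
- a *switch* if it is neither.

An LSNN is *weakly inhibited* if all its non-input neurons are. It is *internally continuous* if they are all continuous.

Weak inhibition is the condition of Singh et al. (2023). The potential of a weakly inhibited neuron is nonpositive until the first excitatory spike arrives, and strictly increasing afterwards. Hence $P_v(t)=\theta_v$ has a unique solution, which depends continuously on the presynaptic firing times. Such a neuron can pass on a jump but cannot create one. In particular, an LSNN is internally continuous exactly when it has no switches, and
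$$\text{weakly inhibited}\ \Longrightarrow\ \text{internally continuous}\ \Longrightarrow\ t_\Phi\text{ continuous}.$$

## 3 Main results

We first compare the maps that these three classes can express. We then show that each implication hides a large gap in size.

### 3.1 Functions expressed by continuous neurons

**Theorem 5.** *Let $f:\mathbb R^d\to\mathbb R$ be a causal CPWL map with $p$ affine pieces, and let $\lambda>0$.*

*(a) An internally continuous LSNN with $(p+d)^{O(d)}$ synapses computes $f$ with latency $\lambda$.*

*(b) For every $R>0$, there is a weakly inhibited LSNN $\Phi$ with $t_\Phi(x)=f(x)+\lambda$ whenever $\max_jx_j-\min_jx_j\le R$.*

*(c) The causal CPWL map $\max(x_1,x_2)$ is not within bounded distance of the firing map of any weakly inhibited LSNN.*

**Sketch of proof.** For (a), we produce one spike for each linear region. It occurs at the correct time on that region and never too early elsewhere. The earliest of these spikes is the output. For (b), finitely many internal clock ticks cover the relevant time span, and each tick starts a fast emulation of a ReLU-ANN. For (c), a weakly inhibited network cannot wait arbitrarily long for both of its inputs. ∎

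Since (1) is preserved as $\lambda\to0$, part (a) is a characterization. A CPWL map can be computed by internally continuous LSNNs with arbitrarily small latency if and only if it is causal.

### 3.2 Bounds on the complexity of networks with few switches

Our hard example is a programmable timer. Two spikes $a,b$ set a beat. Further spikes $x_1,\dots,x_n$ encode a number $k$ by arriving before or after $b$. A query spike $q$ is passed on, with a small extra delay if it falls just after the $k$-th beat.

**Definition 6.** For $(a,b,q,x_1,\dots,x_n)\in\mathbb R^{n+3}$, let
$$T=1+\sigma(b-a),\qquad k=1+\sum_{j:\,x_j>b}2^{j-1},\qquad \mu=\min\{1,|x_1-b|,\dots,|x_n-b|\}.$$
With $A=b+kT$, the *timer map* is
$$f_n=q+\sigma\big(\min\{q-A,\ A+2\mu-q\}\big).$$

The extra delay is at most $\mu$, and $\mu$ vanishes wherever $k$ changes. Thus $f_n$ is continuous.

**Theorem 7.** *Let $0\le r<n$.*

*(a) The map $f_n$ is computed by an LSNN with $O\big((r+1)2^{n/(r+1)}\big)$ synapses in which all but $r$ non-input neurons are weakly inhibited.*

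*(b) Let $\Phi$ be an LSNN with at most $r$ switches. If $|t_\Phi-f_n-\lambda|<\frac12$ on $\mathbb R^{n+3}$ for some constant $\lambda$, then*
$$E(\Phi)\ \ge\ \frac{r+1}{2e}\,2^{n/(r+1)}.$$

**Sketch of proof.** For (a), split the bits of $k-1$ into $r+1$ blocks. Each of $r$ blocks is decoded by one switch, and all values of the remaining block are tried in parallel.

For (b), let $T\to\infty$ while the $x_j$ stay at distance $1$ from $b$. On the time scale $T$, the network has at most $2E(\Phi)$ distinguished moments. Away from them, its response time does not change when the query is moved slightly. So the $k$-th beat must be a distinguished moment. Only switches can make these moments depend on $k$, and each switch has few options. ∎

Thus polynomial size is possible exactly when $\Omega(n/\log n)$ switches are allowed. The two extreme cases give the following answer to our question.

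**Corollary 8.** *If an LSNN with $E$ synapses has a continuous firing map, then an internally continuous LSNN with $2^{O(E^2)}$ synapses computes this map. In the worst case, $2^{\Omega(E)}$ synapses are necessary.*

**Proof.** After discarding isolated inputs, we have $d\le E$. An affine piece is determined by the set of synapses whose spikes arrive strictly before their target fires, so $p\le2^E$. Now apply Theorem 5(a). For the lower bound, use Theorem 7(a) with $r=n-1$ and Theorem 7(b) with $r=0$. ∎

### 3.3 Bounds on the complexity of weakly inhibited networks

The weight condition has a cost beyond that of excluding jumps. Let $x\in\mathbb R^{m\times m}$ assign a firing time to each edge of the complete bipartite graph $K_{m,m}$. Let $\tau(x)$ be the first time at which the edges that have fired contain a perfect matching, and put
$$g_m(q,x)=q+\sigma(q-\tau(x)).$$

**Theorem 9.**

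*(a) The map $g_m$ is computed by an internally continuous LSNN of size $m^{O(1)}$ in which all but one of the non-input neurons are weakly inhibited.*

*(b) It is also computed by a weakly inhibited LSNN. However, every weakly inhibited LSNN $\Phi$ for which $t_\Phi-g_m$ is bounded has $N(\Phi)\ge2^{\Omega(\sqrt m)}$.*

**Sketch of proof.** For (a), every input spike starts a short, continuous test for a perfect matching. One neuron collects the results through balanced pairs of excitatory and inhibitory synapses.

For (b), consider a query that follows a long silence. A weakly inhibited network can answer it promptly only along an excitatory path that no earlier spike has touched. This expresses the existence of a perfect matching through graph reachability, and a lower bound of Raz and Wigderson (1992) applies. ∎

**Remark 10.** Singh et al. (2023) use auxiliary input neurons with fixed firing times. Our constructions need none. The lower bounds remain valid when they are allowed, since in the proofs they are simply further inputs of rate $0$.

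## 4 Discussion

Jumps are a computational resource even for continuous targets. A switch can turn a small difference in timing into a delay of any length, whereas a continuous PWL firing time amplifies differences only by a fixed factor. Theorem 7 measures the value of each additional switch.

The closest analogue we know is the cost of avoiding hazards in Boolean circuits, which Ikenmeyer et al. (2019) bound from below by monotone complexity. Theorem 9 is in the same spirit, while Theorem 7 uses no result from circuit complexity. Exponential lower bounds at any depth are also known for monotone and input-convex ANNs (Hertrich and Loho, 2024; Hertrich and Stargalla, 2026). Weakly inhibited LSNNs have no such shape constraint, and on bounded domains they emulate arbitrary ReLU-ANNs efficiently (Lemma 12). Causality and shift invariance appear as axioms for discrete-time spike computation in Smith (2018).

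**Limitations** The lower bounds concern firing maps on all of $\mathbb R^d$ and use arbitrarily long silences. We claim no size separation on a fixed bounded domain. With unrestricted latency, such a lower bound would, by Lemma 12, also be a lower bound for ReLU-ANNs of any depth. A gap remains in the exponent of Corollary 8, and we do not characterize the maps that weakly inhibited networks compute on all of $\mathbb R^d$. Finally, the model has neither leak nor noise, and our constructions rely on exact cancellation.

## Appendix A. Proofs

**Outline** Section A.1 provides the building blocks for all constructions, and Section A.2 the tool for all lower bounds. Sections A.3, A.4 and A.5 prove Theorems 5, 7 and 9.

### A.1 A calculus of firing times

A function $y$ of the network input is *available* if some neuron fires at $y+\lambda$ for a constant $\lambda$, its latency. Firing maps commute with time shifts. We can therefore feed available times into a subnetwork after equalizing their latencies with delays. Parallel synapses are avoided by inserting relays of small threshold, which changes the size by a constant factor.

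If $y$ is available, so is $y+c$ for every constant $c$. This costs latency $|c|$ if $c<0$, and nothing otherwise. A final relay raises the latency to any larger value.

**Lemma 11.** *For every $\eta>0$, the following operations can be performed with latency $\eta$ by weakly inhibited neurons. The number of synapses is linear in the number of arguments.*

*(i) $z+c\,\sigma(z-y)$ for $c>0$. Also $z+\sum_ic_i(z-y_i)$ for $c_i>0$, provided that all $y_i\le z$.*

*(ii) $(y_1+y_2)/2$, provided that $|y_1-y_2|\le\eta$.*

*(iii) $\min(y_1,y_2)$.*

**Proof.** The threshold equation of a weakly inhibited neuron has a unique solution, so each firing time below can be checked by substitution.

(i) Let $C=\sum_ic_i$. Give $z$ weight $1+C$, give each $y_i$ weight $-c_i$ and delay $\eta$, and use threshold $(1+C)\eta$. Put $D=\sum_ic_i(z-y_i)$. If all $y_i\le z$, the potential at time $z+D+\eta$ is
$$(1+C)(D+\eta)-CD-D=(1+C)\eta.$$
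If there is a single inhibitory argument $y$ and $y\ge z$, the neuron fires at $z+\eta$.

(ii) Use weights $\frac12,\frac12$ and threshold $\eta$.

(iii) Let $\delta=\eta/4$. First consider times $s,y$ with $y\ge s-\delta$, and put $h=(s+\min(s,y))/2$. The potential $\sigma(t-s)+\sigma(t-y-\delta)$ reaches $\delta$ at time $h+\delta$. The potential $2\sigma(t-h)-\sigma(t-s)$ reaches $\delta$ at time $\min(s,y)+\delta$. So two neurons produce $\min(s,y)$ with latency $2\delta$.

Now let $s$ be the firing time of a neuron with weights $1,1$ on $y_1,y_2$ and threshold $\delta$. Then $0\le s-\min(y_1,y_2)\le\delta$. Apply the preceding construction to $(s,y_1)$, and then to $(\min(s,y_1),y_2)$. ∎

A *ReLU circuit* is a straight-line program with real constants, additions, multiplications by constants, and minima of two numbers. These operations also give $\max$, $\sigma$ and the absolute value. Every CPWL function has a ReLU circuit (Arora et al., 2018). Define the truncations
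$$[u]_R=\min(\sigma(u),R),\qquad \langle u\rangle_R=\max(-R,\min(u,R)).$$
The next lemma adapts the ReLU emulation of Singh et al. (2023) to weakly inhibited neurons and unbounded inputs.

**Lemma 12.** *Let $G_1,\dots,G_h$ be computed jointly by a ReLU circuit with $S$ gates and $k$ variables. Let $s,y_1,\dots,y_k$ be available, and let $R>0$. Weakly inhibited neurons with $O(S+k+h)$ synapses make the following times available for all $i$:*

*(a) $s+G_i([s-y_1]_R,\dots,[s-y_k]_R)$, with arbitrarily small additional latency, provided that all $G_i\ge0$ on $[0,R]^k$;*

*(b) $s+G_i(\langle y_1-s\rangle_R,\dots,\langle y_k-s\rangle_R)$.*

**Proof.** (a) On $[0,R]^k$, all values in the circuit have absolute value at most some $K>0$. Represent a value $u$ by the time $s+\delta u$, where $0<\delta<1$ is small. The circuit inputs are represented by
$$s+\delta[s-y_j]_R=\min\big(s+\delta\sigma(s-y_j),\ s+\delta R\big).$$
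Constants are shifts of $s$, and minima come from Lemma 11(iii).

For $c>0$, apply Lemma 11(i) to $z=s+\delta K$ and $y=s+\delta u$. The result is $s-\delta cu+\delta(1+c)K$. This multiplies $u$ by $-c$ at latency $O(\delta)$. Two such steps multiply by a positive constant. To add two values, average them by Lemma 11(ii) with $\eta=2\delta K$, and then double.

We obtain $z=s+\delta G_i\ge s$ with total additional latency $O(\delta)$. Finally, Lemma 11(i) gives $z+(\delta^{-1}-1)(z-s)=s+G_i$.

(b) We have $\langle y-s\rangle_R=R-[s+R-y]_{2R}$. Apply (a) with $s+R$ and $2R$ in place of $s$ and $R$, after adding constants that make the outputs nonnegative. ∎

### A.2 Firing times along rays

Let the network input move along a ray $x^0+Tx^1$ with $T\to\infty$. Since $t_v$ is PWL, we have $t_v=\kappa_vT+c_v$ for all large $T$. We call $\kappa_v$ the *rate* of $v$. For a non-input neuron with $\deg v$ incoming synapses, define
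$$p_v(s)=\sum_uw_{uv}\,\sigma(s-\kappa_u).$$
Let $Z_v$ consist of the presynaptic rates $\kappa_u$ and of all other points $s$ with $p_v(s)=0$ and $p_v'(s)\ne0$.

The function $p_v$ vanishes to the left of the smallest presynaptic rate. Each of its other affine pieces contributes at most one further point to $Z_v$. Hence
$$|Z_v|\le2\deg v.\tag{2}$$

**Lemma 13.** *Let $v$ be a non-input neuron, and let $\kappa_v^+$ be the smallest rate among its excitatory predecessors.*

*(i) We have $\kappa_v\in Z_v$.*

*(ii) If $v$ is weakly inhibited, then $\kappa_v$ is determined by the presynaptic rates. Moreover, $\kappa_v\ge\kappa_v^+$, with equality exactly when no inhibitory predecessor has rate below $\kappa_v^+$.*

*(iii) If $v$ is continuous, then $\kappa_v$ does not depend on $x^0$.*

**Proof.** Dividing $P_v(t_v)=\theta_v$ by $T$ and letting $T\to\infty$ gives $p_v(\kappa_v)=0$.

(i) Suppose that $\kappa_v$ is not a presynaptic rate. For large $T$, the potential is then affine near $t_v$, with slope $p_v'(\kappa_v)$. This slope is nonzero because $t_v$ is the first time at which the threshold is reached.

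(ii) A neuron fires only after an excitatory spike arrives, so $\kappa_v\ge\kappa_v^+$. By weak inhibition, $p_v$ is strictly increasing on $[\kappa_v^+,\infty)$, so $\kappa_v$ is its unique zero there. Also, $p_v(\kappa_v^+)=0$ exactly when no inhibitory predecessor has a smaller rate.

(iii) A CPWL function is globally Lipschitz. Its values on two parallel rays therefore differ by a bounded amount. ∎

### A.3 Realizing causal maps by continuous neurons

Weights $1,1,-1$ on $y_1,y_2,\min(y_1,y_2)$ give the potential $\sigma(t-\max(y_1,y_2))$. Hence maxima of continuous available times can be formed by continuous neurons, with arbitrarily small latency. For nonempty $I\subseteq[d]$, write $l_I=\max_{i\in I}x_i$.

**Lemma 14.** *Let $\ell(x)=c+\sum_{i\in I}a_ix_i$ with $\sum_{i\in I}a_i=1$. Then an internally continuous LSNN with $2^{O(d)}$ synapses computes $\max(l_I,\ell)$ with arbitrarily small latency.*

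**Proof.** For nonempty $J\subseteq I$, put $a_J=\sum_{i\in J}a_i$. If $a_J\ne0$, put
$$\ell_J=\frac{c+\sum_{i\in J}a_ix_i}{a_J},\qquad z_J=\max(l_J,\ell_J).$$
We make all $z_J$ available by induction on $|J|$. The case $J=I$ proves the lemma.

Fix $J$ with $a_J\ne0$ and consider the function of time
$$Q(t)=\sigma\left(\frac{c-\sum_{i\in J}a_i\,\sigma(\min(t,l_J)-x_i)}{a_J}\right).$$
It is nonnegative. It equals $Q_0=\sigma(c/a_J)$ before the first spike in $J$, and it equals $\sigma(\ell_J-l_J)$ for $t\ge l_J$. We show that $Q-Q_0$ can be supplied by synapses.

For $\emptyset\ne K\subsetneq J$, let $r_K=\max(l_K,\min_{i\in J\setminus K}x_i)$. The nondegenerate intervals $[l_K,r_K]$ are exactly the intervals between consecutive distinct spike times in $J$. On such an interval, $Q$ is constant if $a_K=0$. Otherwise it equals $\sigma(\gamma_K(t-\ell_K))$, where $\gamma_K=-a_K/a_J$.

Put $z'_K=\min(z_K,r_K)$ and $\rho_{y,y'}(t)=\sigma(t-y)-\sigma(t-y')$. Comparing slopes gives
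$$Q-Q_0=\sum_{K:\,\gamma_K>0}\gamma_K\,\rho_{z'_K,r_K}+\sum_{K:\,\gamma_K<0}\gamma_K\,\rho_{l_K,z'_K},$$
where degenerate intervals contribute zero. All times on the right are available by induction, using minima and maxima.

We can therefore add a neuron with potential $\sigma(t-l_J)-Q(t)+Q_0$ and threshold $Q_0+\eta$. Its total weight is $1$. Since $Q\ge0$, it does not fire before $l_J$. It fires at
$$l_J+\sigma(\ell_J-l_J)+\eta=z_J+\eta,$$
which is continuous in $x$. Each pair $K\subseteq J$ costs $O(d)$ synapses, so the total is $O(d\,3^d)$. ∎

**Proof of Theorem 5.** (a) By (1), the coefficients of every affine piece of $f$ sum to $1$. Consider the hyperplanes on which two distinct functions among these pieces and the coordinates $x_1,\dots,x_d$ agree. Their arrangement has $(p+d)^{O(d)}$ faces, and it is invariant under time shifts.

Fix an open cell $C$. On $C$, the map $f$ equals a single piece $\ell$. Let $I=\{j:x_j\le\ell\text{ on }C\}$, so that $x_j>\ell$ on $C$ for $j\notin I$.

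Let $x\in C$, and let $x'$ satisfy $x'_I=x_I$ and $x'_j>f(x)$ for $j\notin I$. Applying (1) with $t$ slightly above $f(x)$ gives $f(x')=f(x)$. Thus $\ell$ depends only on $x_I$. By continuity, $f=\ell$ on the polyhedron
$$C'=\{x:\ \alpha_i(x_I)\le0\text{ for all }i,\quad x_j\ge\ell(x_I)\text{ for all }j\notin I\},$$
where $\alpha_i\le0$ are the facet inequalities of the projection of $\overline C$ to $\mathbb R^I$. Each facet is the image of a face of $\overline C$, so there are $(p+d)^{O(d)}$ of them. By shift invariance, the coefficients of each $\alpha_i$ sum to $0$.

The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). Since $f-\ell$ is Lipschitz and vanishes on $C'$, there is $K>0$ such that
$$f\le\ell+K\max\Big\{0,\ \max_i\alpha_i,\ \max_{j\notin I}(\ell-x_j)\Big\}\quad\text{on }\mathbb R^d.$$
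With $y=\max(l_I,\ell)$, define
$$h_C=\max\Big\{y,\ \ \max_i\max(l_I,\ell+K\alpha_i),\ \ \max_{j\notin I}\big(y+K\sigma(y-x_j)\big)\Big\}.$$
Then $h_C\ge f$ everywhere, and $h_C=f$ on $C$. The union of the cells is dense, so $f=\min_Ch_C$. Lemmas 11 and 14 compute this expression with continuous neurons, arbitrarily small latency and $(p+d)^{O(d)}$ synapses.

(b) Let $x_{\min}=\min_jx_j$. No neuron fires before $x_{\min}$, so (a) implies $f\ge x_{\min}$. By shift invariance and compactness, there is $K>0$ with $f\le x_{\min}+K$ on the given domain. By (1),
$$\sigma(t-f(x))=G\big(\sigma(t-x_1),\dots,\sigma(t-x_d)\big),\qquad\text{where } G(u)=\sigma(-f(-u)).$$
Let $\eta=\lambda/4$ and $M=\lceil K/\eta\rceil+1$. For $1\le i\le M$, define
$$s_i=x_{\min}+i\eta,\qquad u_i=\sigma(s_i-f(x)),\qquad y_i=s_i+3\eta-\min(u_i,2\eta)+\tfrac K\eta\,\sigma(\eta-u_i).$$
We have $s_i-x_j\le M\eta$, and $y_i-s_i$ is a positive CPWL function of $u_i$. Hence Lemma 12(a) makes $y_i$ available with arbitrarily small latency.

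If $f\ge s_i$, then $y_i=s_i+3\eta+K\ge f+3\eta$. If $f<s_i$, then $y_i\ge s_i+3\eta-u_i=f+3\eta$, with equality when $\eta\le u_i\le2\eta$. The last condition holds for some $i$. Hence $\min_iy_i=f+3\eta$ on the given domain, and we choose the remaining latency to be $\eta$.

(c) Every non-input neuron has an excitatory predecessor. So some input, say the first, has an excitatory path to the output. On the ray $(0,T)$, all rates are nonnegative. By Lemma 13(ii), every neuron on that path has rate $0$. Thus $t_\Phi(0,T)$ stays bounded, while $\max(0,T)=T$. ∎

### A.4 The complexity of the timer map

For $\beta\subseteq[n]$, write $\nu(\beta)=\sum_{j\in\beta}2^{j-1}$.

**Proof of Theorem 7(a).** Partition $[n]$ into nonempty blocks $J_0,\dots,J_r$ of size at most $\lceil n/(r+1)\rceil$. Let $S=(r+1)2^{\lceil n/(r+1)\rceil}$. Each step below uses $O(S)$ synapses.

**Step 1: Reading the bits.** Let $u_j=\langle x_j-b\rangle_1$, so that $\mu=\min_j|u_j|$. For $\beta\subseteq J_l$, define
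$$M_{l,\beta}=\min\big(\{u_j:j\in\beta\}\cup\{-u_j:j\in J_l\setminus\beta\}\big)\in[-1,1].$$
Adding one index at a time computes all these numbers with $O(S)$ gates.

The true pattern $\beta_l=\{j\in J_l:x_j>b\}$ satisfies $M_{l,\beta_l}\ge\mu\ge0$. If $\mu>0$, every other pattern has $M_{l,\beta}<0$. For $\beta\subseteq J_0$, put $\mu_\beta=\sigma(\min(M_{0,\beta},\mu))$. This equals $\mu$ for $\beta=\beta_0$, and $0$ otherwise.

Let $\alpha>0$ be a constant, and let $G\ge0$ be a value of this circuit. Lemma 12(b) provides $z=b+G/(1+\alpha)$. The time $a'=\min(a,b)-1=b-T$ is available and satisfies $a'\le z$. So Lemma 11(i) provides
$$z+\alpha(z-a')=b+\alpha T+G.\tag{3}$$
Each time of the form (3) costs $O(1)$ further synapses.

**Step 2: One switch for each block $J_l$ with $l\ge1$.** Let $\eta=2^{-n-2}$. For $\beta\subseteq J_l$, put
$$s_\beta=b+\big(1-2^{-n}\nu(\beta)\big)T,\qquad h_\beta=\eta(1+M_{l,\beta})\in[0,2\eta].$$
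Using times of the form (3), add a neuron with threshold $\eta$ and potential
$$\sum_{\beta\subseteq J_l}\big[\sigma(t-s_\beta)-2\sigma(t-s_\beta-h_\beta)+\sigma(t-s_\beta-2h_\beta)\big]+\sigma(t-b-2T).$$
Its total weight is $1$. Each bracket is a tent of height $h_\beta$, supported in $[s_\beta,s_\beta+2^{-n}]$. Since $T\ge1$, these tents do not overlap, and they end before $b+2T$.

A tent reaches the threshold exactly when $M_{l,\beta}\ge0$, and it first does so at $s_\beta+\eta$. The neuron therefore makes available a time $y_l\le b+T$, which equals $s_{\beta_l}$ whenever $\mu>0$. These $r$ neurons are the only ones that are not weakly inhibited.

**Step 3: Producing the $k$-th beat.** For $\beta\subseteq J_0$ and $\epsilon\in\{0,1\}$, let
$$\xi=\nu(\beta)T+2\epsilon\mu_\beta,\qquad z=b+T+\frac{\xi}{1+r2^n}.$$
The time $z$ has the form (3), and $z\ge y_l$ for all $l$. With $O(r+1)$ synapses, Lemma 11(i) provides
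$$z+2^n\sum_{l=1}^r(z-y_l)=b+T+\xi+2^n\sum_{l=1}^r(b+T-y_l).$$
Call this time $A_\beta$ for $\epsilon=0$ and $B_\beta$ for $\epsilon=1$. We always have $B_\beta=A_\beta+2\mu_\beta$. If $\mu>0$, then $A_{\beta_0}=b+\big(1+\sum_{l=0}^r\nu(\beta_l)\big)T=A$.

**Step 4: Answering the query.** We have
$$f_n=q+\sum_{\beta\subseteq J_0}\sigma\big(\min\{q-A_\beta,\ B_\beta-q\}\big),$$
because every term with $\mu_\beta=0$ vanishes. Each minimum is at most $\mu_\beta\le1$. Hence the sum is unchanged if both arguments of each minimum are truncated to $[-1,1]$. Lemma 12(b) with $s=q$ completes the construction. ∎

For the lower bound, fix $\Phi$ and $\lambda$ as in Theorem 7(b). For $\beta\subseteq[n]$ and $T\ge1$, consider the inputs
$$a=1-T,\qquad b=0,\qquad x_j=1\ \ (j\in\beta),\qquad x_j=-1\ \ (j\notin\beta).$$
The beat is $T$, and we have $\mu=1$ and $k=1+\nu(\beta)$. In particular,
$$f_n=q+\epsilon\qquad\text{for }q=kT+\epsilon,\quad\epsilon\in\{0,1\}.\tag{4}$$
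In the *background run*, the query comes at the later time $q=(2^n+1)T$. For each $\beta$, the background inputs form a ray, and these rays are parallel. Let $\kappa^\beta$ be the vector of all rates on the ray for $\beta$, and let $Z^\beta=\bigcup_vZ_v$. The set $Z^\beta$ is determined by $\kappa^\beta$, and $|Z^\beta|\le2E(\Phi)$ by (2).

**Lemma 15.** *For every $\beta$, we have $1+\nu(\beta)\in Z^\beta$.*

**Proof.** Suppose that $k=1+\nu(\beta)\notin Z^\beta$. The inputs have rates $-1$, $0$ and $2^n+1$. Together with Lemma 13(i), this shows that no neuron has rate $k$. Call a neuron *early* if its rate is below $k$, and *late* otherwise. Write $\bar t_v$ for the background firing times, and let $H=|\lambda|+2$.

For large $T$, all spikes of early neurons arrive before $kT$, and all late neurons fire after $kT+H+1$. On $[kT,kT+H+1]$, the background potential of a late non-input neuron $v$ is therefore
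$$Q_v(t)=\sum_{u\text{ early}}w_{uv}(t-\bar t_u-d_{uv})=T\,p_v(k)+O(1).$$
It is below $\theta_v$, so $p_v(k)\le0$. If $p_v(k)=0$, then $p_v'(k)=0$ because $k\notin Z_v$. In that case $Q_v$ is constant in $t$.

Now move the query to $q=kT+\epsilon$ with $\epsilon\in\{0,1\}$. By causality, early neurons keep their firing times, and late neurons do not fire before $q$. For late $v$, put $\rho_v(\epsilon)=\min(t_v-q,H)$. For $0\le\xi\le H$, a late non-input neuron has potential
$$P_v(q+\xi)=Q_v(q+\xi)+\sum_{u\text{ late}}w_{uv}\,\sigma\big(\xi-\rho_u(\epsilon)-d_{uv}\big).\tag{5}$$

We claim that $\rho_v(0)=\rho_v(1)$ for all late $v$ when $T$ is large. We argue in topological order.

- The only late input is the query, for which both values are $0$.
- If $p_v(k)<0$, the first term in (5) tends to $-\infty$ while the second is bounded. Both values are then $H$.
- If $p_v(k)=0$, then $Q_v$ is constant. By induction, the right side of (5) does not depend on $\epsilon$, so neither does $\rho_v$.

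By (4), the output satisfies $|t_\Phi-q-\lambda-\epsilon|<\frac12$. It is therefore a late neuron, and $t_\Phi-q<H$ in both runs. This gives $\rho_{\rm out}(0)<\lambda+\frac12<\rho_{\rm out}(1)$, which contradicts the claim. ∎

**Proof of Theorem 7(b).** Write $E=E(\Phi)$. We count the distinct vectors $\kappa^\beta$ by revealing their entries in topological order and applying Lemma 13.

- The rate of an input or of a continuous neuron does not depend on $\beta$.
- The rate of a weakly inhibited neuron is determined by earlier entries.
- Given the earlier entries, a switch $v$ has at most $2\deg v$ possible rates.

Hence there are at most $\prod_{v\text{ switch}}2\deg v$ distinct sets $Z^\beta$. By Lemma 15, they cover $\{1,\dots,2^n\}$.

Let the number of switches be $h-1$, so that $1\le h\le r+1$. Their degrees sum to at most $E$. The inequality of arithmetic and geometric means gives
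$$2^n\le2E\prod_{v\text{ switch}}2\deg v\le\frac{(2E)^h}{(h-1)^{h-1}}\le\Big(\frac{2eE}{h}\Big)^h.$$
Here $0^0=1$, and the last step uses $h^h/(h-1)^{h-1}\le eh\le e^h$.

At $q=kT+1$, changing the sign of any $x_j$ changes $f_n$ by $1$. So every $x_j$ has an outgoing synapse, and $E\ge n\ge r+1$. The function $h\mapsto(2eE/h)^h$ is increasing for $h\le2E$. Thus $2^n\le(2eE/(r+1))^{r+1}$, as claimed. ∎

### A.5 The complexity of the matching map

Let $n=m^2$, and number the edges of $K_{m,m}$ by $[n]$. Let $\mathrm{PM}(I)\in\{0,1\}$ indicate whether $I\subseteq[n]$ contains a perfect matching. This function is computable in polynomial time, so it has Boolean circuits of polynomial size. On the other hand, Raz and Wigderson (1992) proved that every circuit for $\mathrm{PM}$ consisting of AND and OR gates of fan-in two has depth $\Omega(m)$.

**Proof of Theorem 9(a).**

**Step 1: A small ReLU circuit for $\tau$.** Sort the inputs as $x_{(1)}\le\dots\le x_{(n)}$ with $O(n^2)$ gates, and let $\gamma_i=x_{(i+1)}-x_{(i)}$. As in the extension formula of Lovász (1983),
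$$\tau=x_{(n)}-\sum_{i<n}\gamma_i\,\mathrm{PM}\big(\{j:x_j\le x_{(i)}\}\big).$$
The number $\sigma(x_{(i+1)}-x_j)-\sigma(x_{(i)}-x_j)$ equals $\gamma_i$ if $x_j\le x_{(i)}$, and $0$ otherwise. Run a Boolean circuit for $\mathrm{PM}$ on these scaled bits, replacing AND, OR and NOT by $\min$, $\max$ and $u\mapsto\gamma_i-u$. This yields the $i$-th summand.

Hence $\tau'=\min(q,\tau)$ has a ReLU circuit of polynomial size. Being a minimum of maxima of its arguments, $\tau'$ commutes with shifts and truncations. By Lemma 12(b), for every available $s$ and every univariate CPWL function $\psi$ with boundedly many pieces, the time
$$s+\psi(\langle\tau'-s\rangle_R)\tag{6}$$
can be made available by polynomially many weakly inhibited neurons.

**Step 2: The exceptional neuron.** By (6), the times
$$y_j=x_j+(n+2)\min\{1,\sigma(x_j-\tau'+1)\}$$
are available. Add a neuron with threshold $n+1$ and potential
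$$P(t)=\sigma(t-q)+\sum_{j=1}^n\big[\sigma(t-x_j)-\sigma(t-y_j)\big].$$
Its total weight is $1$, and $P$ is nondecreasing. The $j$-th bracket vanishes if $x_j\le\tau'-1$, so $0\le P(\tau')\le n$. Since $\tau'$ equals $q$ or some $x_j$, the slope of $P$ is at least $1$ on $[\tau',\tau'+n+2]$.

The neuron therefore fires at a time $s\in(\tau',\tau'+n+1]$, and $P(s-\epsilon)<n+1<P(s+\epsilon)$ for every $\epsilon>0$. These strict inequalities persist under small changes of the network input, so $s$ is continuous.

**Step 3: The output.** By (6), the time $\tau'=s+\langle\tau'-s\rangle_{n+1}$ is available. Lemma 11(i) then gives $q+\sigma(q-\tau')=g_m$. The only neuron that is not weakly inhibited is continuous, so the network is internally continuous. ∎

**Proof of Theorem 9(b).** Let $C$ range over the edge sets that meet every perfect matching. Then $\tau=\max_C\min_{j\in C}x_j$, and so
$$g_m=\min_C\Big(q+\sigma\big(q-\min_{j\in C}x_j\big)\Big).$$
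By Lemma 11, a weakly inhibited LSNN computes this map.

Now let $\Phi$ be weakly inhibited, with $N$ neurons and with $t_\Phi-g_m$ bounded. For $I\subseteq[n]$, consider the ray
$$x_j=0\ \ (j\in I),\qquad q=T,\qquad x_j=2T\ \ (j\notin I).$$
The output has rate $2$ if $\mathrm{PM}(I)=1$, and rate $1$ otherwise.

By induction and Lemma 13(ii), a neuron has rate $0$ exactly when it can be reached from $I$ along excitatory synapses. Every other neuron has rate at least $1$. Call a neuron *blocked* if one of its predecessors has rate $0$. For each neuron, being blocked is an OR of a fixed set of the Boolean variables "$j\in I$".

Again by Lemma 13(ii), a non-input neuron has rate $1$ exactly when it is not blocked and has an excitatory predecessor of rate $1$. Consequently, $\mathrm{PM}(I)=1$ if and only if every excitatory path from the query to the output contains a blocked neuron.

This condition has a shallow monotone circuit, obtained by repeated squaring. Let $D^{(i)}_{uv}$ state that every excitatory path from $u$ to $v$ with at most $2^i$ synapses contains a blocked neuron other than $u$. Then $D^{(0)}_{uv}$ is a constant or the statement that $v$ is blocked, and
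$$D^{(i+1)}_{uv}=\bigwedge_z\big(D^{(i)}_{uz}\vee D^{(i)}_{zv}\big).$$
After $\lceil\log_2N\rceil$ rounds, we obtain a monotone circuit for $\mathrm{PM}$ of fan-in two and depth $O(\log^2N)$. The theorem of Raz and Wigderson gives $\log^2N=\Omega(m)$, that is, $N\ge2^{\Omega(\sqrt m)}$. ∎
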